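\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}

\title{The Sharp Dimension Threshold and All Null Limit Laws for the Origin-Invariant Cram\'er--von Mises Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each fixed dimension $d$, the corner-averaged Cram\'er--von Mises statistic $n\bar\omega_d^2$ of $n$ independent uniform points in $[0,1]^d$ is known to converge to a weighted chi-square variable $Q_d$. We determine its null law when $d$ depends on $n$ in an arbitrary way. The Kolmogorov distance to $Q_d$ tends to zero if and only if $(\kappa_1\log n-d)/\sqrt{\log n}\to\infty$, where $\kappa_1=4/(2\log2-1)\approx10.35$, and we find this distance up to an error that vanishes uniformly in $d$. When $d/\log n$ has a limit between $\kappa_1$ and a second constant $\kappa_2\approx46$, the limit law is stable and totally skewed to the right. At $\kappa_2$ the skewness changes sign and the stable index jumps from about $0.73$ to about $1.90$. Differences of two independent stable variables appear at the transition. When $d/\log n\to\infty$, no affine normalization has a nondegenerate limit, but a logarithmic transform has a Gumbel limit. Together these results list every possible limit law of the statistic under affine normalization.
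\end{abstract}

\section{Introduction}\label{sec:intro}

For a uniform sample on $[0,1]$ with empirical distribution function $F_n$, the Cram\'er--von Mises (CvM) statistic satisfies
\[
 n\int_0^1(F_n(t)-t)^2\,dt\;\Rightarrow\;\sum_{k\ge1}\frac{Z_k^2}{k^2\pi^2},
\]
where the $Z_k$ are independent standard normal variables \cite{AD}. On a cube, one must first choose the corner from which mass is accumulated. Zimmerman \cite{Zim} removed this choice in the plane by averaging over the corners. Mandap \cite{Man} studied the average $\bar\omega_d^2$ over all $2^d$ corners of $[0,1]^d$ as a test of complete spatial randomness (CSR), and proved that $n\bar\omega_d^2$ converges, for fixed $d$, to a weighted chi-square variable $Q_d$.

That theorem does not say in which dimensions $Q_d$ describes a sample of size $n$, or what takes its place in the others. The general approximation theorems for $U$-statistics in \cite{HLDG} and \cite{dJ}, applied directly, give sufficient conditions that stop at about $5.18\log n$ and $6.95\log n$ dimensions (Section~\ref{sec:lit}). We answer both questions for every growth rate of $d$.

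\begin{enumerate}
\item \textbf{Exact range of the quadratic Gaussian law.} We compute the Kolmogorov distance between $n\bar\omega_d^2$ and $Q_d$ up to $o(1)$, uniformly over $d\ge1$. It rises from $0$ to $1/2$ in a window of width $\sqrt{\log n}$ around $d=\kappa_1\log n$, where $\kappa_1=4/(2\log2-1)$ (Theorem~\ref{thm:main}(a)).
\item \textbf{Size and recalibration.} We obtain the size of the test calibrated by $Q_d$ in all dimensions (Corollary~\ref{cor:size}). An explicit rescaling of $Q_d$ is valid whenever $\limsup d/\log n\le\kappa_1$, and no affine correction is valid otherwise (Theorem~\ref{thm:main}(b)).
\item \textbf{Two stable phases.} Between $\kappa_1\log n$ and $\kappa_2\log n$, close pairs of observations produce a right-skewed stable limit. Above $\kappa_2\log n$, observations near the center of the cube produce a left-skewed one. At the transition, the two contributions are asymptotically independent (Theorem~\ref{thm:stable}).
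\item \textbf{Complete classification.} A Gumbel law on the logarithmic scale covers the case $d/\log n\to\infty$ (Theorem~\ref{thm:gumbel}). We deduce the full list of null limit laws (Theorem~\ref{thm:main}(c)).
\end{enumerate}

A passage from Gaussian to stable limits is known for sums of \emph{independent} random products, as in the random energy model \cite{BKL,BBM,CM,Kab}, and we use the exponential tilting method of those papers. Here the statistic is the difference of two sums of random products built from one sample. The first runs over pairs and has dependent terms. The second cancels the linear Hoeffding projection of the first, and its remainder has negligible variance in every dimension. Nevertheless, the second sum governs the limit law above $\kappa_2\log n$.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{The statistic and its fixed-dimensional limit}

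Throughout, $n\ge3$ and $X_1,\dots,X_n$ are independent and uniform on $[0,1]^d$. Limits are taken along sequences of pairs $(n,d)$ with $n\to\infty$. We write $\Phi$ for the standard normal distribution function and $\dK$ for the Kolmogorov distance.

For a corner $c\in\{0,1\}^d$ and $x\in[0,1]^d$, let $[c,x]$ be the axis-parallel box with opposite vertices $c$ and $x$, and put $\xi_{c,x}(y)=\one\{y\in[c,x]\}-\mathrm{vol}[c,x]$. The statistic is
\[
 W=n\bar\omega_d^2=2^{-d}\sum_c\int_{[0,1]^d}\Bigl(\frac1{\sqrt n}\sum_{i=1}^n\xi_{c,x}(X_i)\Bigr)^2dx .
\]
Give $\{0,1\}^d\times[0,1]^d$ the uniform probability measure. Let $T_d$ be the covariance operator of the random function $(c,x)\mapsto\xi_{c,x}(X_1)$ on the corresponding $L^2$ space, and let $\lambda_k$ be its eigenvalues. Theorem~5.1 of \cite{Man} states that
\begin{equation}\label{eq:fixed}
 W\Rightarrow Q_d:=\sum_k\lambda_kZ_k^2\qquad\text{for fixed }d .
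\end{equation}
Both $W$ and $Q_d$ have mean $\mu_d=2^{-d}-3^{-d}$.

\subsection{The pair sum and the point sum}

Define
\[
 K(x,y)=\prod_{k=1}^d(1-|x_k-y_k|),\qquad
 g(x)=\int K(x,y)\,dy=\prod_{k=1}^d\bigl(\tfrac12+x_k-x_k^2\bigr),\qquad m=(2/3)^d,
\]
and $H(x,y)=K(x,y)-g(x)-g(y)+m$. We abbreviate $K_{ij}=K(X_i,X_j)$, $H_{ij}=H(X_i,X_j)$, $g_i=g(X_i)$ and $N=\binom n2$. Integration in each coordinate gives
\[
 2^{-d}\sum_c\int\xi_{c,x}(y)\xi_{c,x}(z)\,dx=2^{-d}H(y,z).
\]
Hence $2^dW=1+\frac2n\sum_{i<j}K_{ij}-2\sum_ig_i+nm$, which is the computing formula of \cite{CKOR,Man}. We use it in the form
\begin{equation}\label{eq:S}
 S:=2^{d-1}n(W-\mu_d)=A-nB,\qquad A=\sum_{i<j}(K_{ij}-m),\qquad B=\sum_i(g_i-m).
\end{equation}
Since $\E K_{12}^2=2^{-d}$ and $\E g_1^2=(9/20)^d$, we have $\E H_{12}^2=2^{-d}-2(9/20)^d+(4/9)^d$. Put $\sigma_n^2=N2^{-d}$, and let $\|\cdot\|_\op$ be the norm of a kernel as an operator on $L^2([0,1]^d)$.

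\begin{lemma}\label{lem:Q}
There is a constant $\gamma$ with $\gamma^2<1/2$ such that $\|K\|_\op=\gamma^d$. If $n,d\to\infty$, then $2^{d-1}n(Q_d-\mu_d)/\sigma_n\Rightarrow\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The kernel $1-|x-y|$ on $[0,1]^2$ has squared Hilbert--Schmidt norm $1/2$ and rank greater than one. Its operator norm $\gamma$ therefore satisfies $\gamma^2<1/2$, and $K$ is its $d$th tensor power.

Let $(\mathcal Rf)(c,x)=\int\xi_{c,x}f$. Then $T_d=\mathcal R\mathcal R^*$, while $\mathcal R^*\mathcal R$ has kernel $2^{-d}H$. So the nonzero numbers $2^d\lambda_k$ are the nonzero eigenvalues of $H$, and $\Var(2^{d-1}nQ_d)=n^2\E H_{12}^2/2\sim\sigma_n^2$. The operator $H$ is the compression of $K$ to functions of mean zero. Thus $\max_k\lambda_k^2/\sum_k\lambda_k^2\le\gamma^{2d}/\E H_{12}^2\to0$, and Lyapunov's theorem applies.
\end{proof}

\subsection{Exponents and critical constants}

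For $\theta\ge0$ we have $\E K_{12}^\theta=e^{d\Lambda_1(\theta)}$ and $\E g_1^\theta=e^{d\Lambda_2(\theta)}$, where
\[
 \Lambda_1(\theta)=\log\frac2{2+\theta},\qquad
 \Lambda_2(\theta)=\log\int_0^1\bigl(\tfrac12+u-u^2\bigr)^\theta du .
\]
In particular, $-2\log K_{12}$ is distributed as $\Gamma_d$, a gamma variable with shape $d$ and rate $1$.

Let $h_j(\theta)=\theta\Lambda_j'(\theta)-\Lambda_j(\theta)$, so that $h_1(\theta)=\log(1+\theta/2)-\theta/(2+\theta)$. Each $h_j$ is an increasing bijection of $[0,\infty)$, because $h_j'(\theta)=\theta\Lambda_j''(\theta)$ and the underlying laws have no atom at their upper endpoints. For $\rho\ge0$ define $\alpha=\alpha(\rho)$ and $\beta=\beta(\rho)$ by
\begin{equation}\label{eq:indices}
 h_1(\alpha)=2\rho,\qquad h_2(\beta)=\rho .
\end{equation}
The derivative of $\theta\mapsto(r+\Lambda_j(\theta))/\theta$ is $(h_j(\theta)-r)/\theta^2$. Hence, for $\rho>0$,
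\begin{equation}\label{eq:e}
 e_1(\rho):=\Lambda_1'(\alpha)=\min_{\theta>0}\frac{2\rho+\Lambda_1(\theta)}\theta,\qquad
 e_2(\rho):=\rho+\Lambda_2'(\beta)=\rho+\min_{\theta>0}\frac{\rho+\Lambda_2(\theta)}\theta .
\end{equation}
Note that $e_1=-1/(2+\alpha)$, $e_1'=2/\alpha$ and $e_2'=1+1/\beta$. The index $\alpha$ takes the values $1$ and $2$ at
\[
 \rho_0=\tfrac12h_1(1)=0.03606\ldots\qquad\text{and}\qquad\rho_1=\tfrac12h_1(2)=1/\kappa_1 .
\]

\begin{proposition}[The second critical constant]\label{prop:crit}
The function $e_1-e_2$ has positive derivative on $(0,\rho_0]$ and exactly one zero $\rho_2$ there. The constants $\kappa_2=1/\rho_2$, $\alpha_*=\alpha(\rho_2)$ and $\beta_*=\beta(\rho_2)$ satisfy
\[
 43<\kappa_2<54,\qquad 2/3<\alpha_*<3/4,\qquad 1<\beta_*<2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:const}. Numerically, $\kappa_2\approx46.0$, $\alpha_*\approx0.73$ and $\beta_*\approx1.90$. These approximations are not used in any proof.

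The normalizing constants $a_n,b_n$ and the finite-sample indices $\alpha_n,\beta_n$ are defined by
\[
 N\,\Prob(K_{12}>a_n)=1,\qquad n\,\Prob(g_1>b_n)=1,\qquad d\,h_1(\alpha_n)=\log N,\qquad d\,h_2(\beta_n)=\log n .
\]
Finally, put
\begin{equation}\label{eq:sv}
 s_{n,d}=\frac{4\log n-(2\log2-1)d}{\sqrt d},\qquad
 v_{n,d}=2^d\,\E[K_{12}^2;K_{12}\le a_n]=\Prob(\Gamma_d\ge-4\log a_n).
\end{equation}
The factor $v_{n,d}$ is easy to compute, since $-2\log a_n$ is the $1/N$-quantile of $\Gamma_d$.

\section{Main results}\label{sec:results}

In this section $n,d\to\infty$ and $d/\log n\to\kappa\in[0,\infty]$. For $\kappa>0$ we set $\rho=1/\kappa$ and take $\alpha,\beta$ from \eqref{eq:indices}, so that $\alpha_n\to\alpha$ and $\beta_n\to\beta$. Inequalities are asserted for large $n$. Constants $C$ do not depend on $n$ or on the truncation parameter $\varepsilon$.

\subsection{Tail and overlap estimates}

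The first lemma is a local form of the Bahadur--Rao estimate \cite{BR}. We need it also when the tilting parameter tends to zero, so a proof is given in Appendix~\ref{app:tail}.

\begin{lemma}[Tails]\label{lem:tail}
Suppose $\kappa\in(0,\infty]$. Let $(R,N',c_n,\theta,\Lambda)$ stand for either $(K_{12},N,a_n,\alpha_n,\Lambda_1)$ or $(g_1,n,b_n,\beta_n,\Lambda_2)$, and put $L=\theta\sqrt{2\pi d\Lambda''(\theta)}$. Then $L^2\asymp\log n$ and
\begin{equation}\label{eq:quantile}
 \theta\log c_n=d\,\theta\Lambda'(\theta)-\log L+o(1),\qquad N'\,\E(R/c_n)^\theta\sim L .
\end{equation}
Moreover, $N'\,\Prob(\theta\log(R/c_n)\in dy)=e^{-y}\psi_n(y)\,dy$, where $0\le\psi_n\le C$ and $\psi_n\to1$ locally uniformly.
\end{lemma}

If $0<\kappa<\infty$, then $\theta$ has a limit $\theta_0>0$, and $N'$ times the density of $R/c_n$ is $\theta x^{-\theta-1}\psi_n(\theta\log x)$. For $\varepsilon>0$, bounded measurable $f$ and fixed $k>\theta_0$, it follows that
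\begin{gather}
 d^{-1}\log a_n\to e_1(\rho),\qquad d^{-1}\log(nb_n)\to e_2(\rho),\label{eq:scales}\\
 N'\,\E[f(R/c_n);R>\varepsilon c_n]\to\int_\varepsilon^\infty f(x)\,\theta_0x^{-\theta_0-1}dx,\label{eq:large}\\
 N'\,\E[(R/c_n)^k;R\le\varepsilon c_n]\le C\varepsilon^{k-\theta}.\label{eq:small}
\end{gather}

The second lemma, proved in Appendix~\ref{app:const}, controls two pairs with a common observation.

\begin{lemma}[Overlap]\label{lem:overlap}
We have $\E[K_{12}^\theta K_{13}^\theta]=(\E K_{12}^\theta)^2e^{d\chi(\theta)}$, where $\chi$ is continuous, $\chi\le1/80$ on $(0,1]$, and $\chi\le1/39$ on $[1,2]$. Consequently $\chi(\alpha(\rho))<\rho$ for $1/80<\rho\le\rho_1$.
\end{lemma}

\subsection{Truncation of the pair kernel}

For $t>0$ put $K^{[t]}=K\one\{K\le t\}$, $\ell_t(x)=\int K^{[t]}(x,y)\,dy$ and $r_t=g-\ell_t$. Let
\[
 H^{[t]}(x,y)=K^{[t]}(x,y)-\ell_t(x)-\ell_t(y)+\int\ell_t ,
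\]
and define
\begin{align*}
 V(t)&=N\,\E[K_{12}^2;K_{12}\le t],& U_t&=\sum_{i<j}H^{[t]}(X_i,X_j),\\
 M(t)&=N\,\E[K_{12};K_{12}>t],& J_t&=\sum_{i<j}K_{ij}\one\{K_{ij}>t\}-M(t).
\end{align*}
Write $\Sigma(f)=\sum_i(f(X_i)-\int f)$. The Hoeffding decomposition of $K^{[t]}$ and the identity $B=\Sigma(\ell_t)+\Sigma(r_t)$ give
\begin{equation}\label{eq:dec}
 A=J_t+U_t+(n-1)\Sigma(\ell_t),\qquad S=J_t+U_t-\Sigma(\ell_t)-n\Sigma(r_t).
\end{equation}
Double centering and conditional expectation are contractions in $L^2$, so
\begin{equation}\label{eq:L2}
 \E U_t^2\le V(t),\qquad \E\,\Sigma(\ell_t)^2\le\frac{2V(t)}{n-1}.
\end{equation}
Also $\E|J_t|\le2M(t)$ and $\E|n\Sigma(r_t)|\le2n^2M(t)/N\le6M(t)$. Therefore
\begin{equation}\label{eq:L1}
 \E|S-U_t|\le8M(t)+\sqrt{2V(t)/(n-1)} .
\end{equation}

\begin{proposition}[Collapse on the variance scale]\label{prop:collapse}
If $\kappa_1<\kappa\le\infty$, then $\E|S|/\sigma_n\to0$.
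\end{proposition}

\begin{proof}
Here $\alpha<2$. Fix $\theta$ with $\max(1,\alpha)<\theta<2$ and take $t=(N\E K_{12}^\theta)^{1/\theta}$. Then $V(t)\le t^2$ and $M(t)\le t$, so $\E|S|\le10t$ by \eqref{eq:L2} and \eqref{eq:L1}. Finally,
\[
 \frac1d\log\frac t{\sigma_n}\to\frac{2\rho+\Lambda_1(\theta)}\theta-\frac{2\rho+\Lambda_1(2)}2<0,
\]
because $x\mapsto(2\rho+\Lambda_1(x))/x$ is strictly increasing for $x>\alpha$.
\end{proof}

\subsection{Gaussian limit up to the first threshold}

We use the following case of de Jong's theorem \cite[Theorem~2.1]{dJ}. Let $U=\sum_{i<j}f_n(X_i,X_j)$, where the $X_i$ are iid with a law that may depend on $n$, the kernel $f_n$ is symmetric, and $\E f_n(x,X_1)=0$ for all $x$. If $\E U^4/(\E U^2)^2\to3$, then $U/\sqrt{\E U^2}\Rightarrow\mathcal N(0,1)$.

\begin{theorem}[Gaussian phase]\label{thm:gauss}
If $0\le\kappa\le\kappa_1$, then
\[
 \frac{S}{\sigma_n\sqrt{v_{n,d}}}\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad v_{n,d}-\Phi(s_{n,d})\to0 .
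\]
\end{theorem}

\begin{proof}
We truncate at $t=a_n$, for which $V(a_n)=\sigma_n^2v_{n,d}$.

\emph{Step 1: the large terms are negligible.} Let $F$ be the distribution function of $-\log K_{12}$, whose density $F'$ is proportional to $x^{d-1}e^{-2x}$. Put $x_n=-\log a_n$, so that $F(x_n)=1/N$. By Cram\'er's theorem, $-d^{-1}\log F(xd)\to2x-1-\log(2x)$ for $0<x<1/2$. This function is strictly decreasing and equals $2/\kappa_1$ at $x=1/4$. Hence
\begin{equation}\label{eq:quarter}
 \limsup x_n/d\le1/4,\qquad\text{with strict inequality if }\kappa<\kappa_1 .
\end{equation}
In particular, $v_{n,d}=\Prob(\Gamma_d\ge4x_n)=e^{o(d)}$, again by Cram\'er's theorem.

Fix $y_0>0$. On $(0,x_n+y_0]$ the derivative of $\log F'$ is at least $\eta_n=(d-1)/(x_n+y_0)-2$, and $\liminf\eta_n\ge2$. Thus $F(x+y)\ge e^{\eta_ny}F(x)$ whenever $y\ge0$ and $x+y\le x_n+y_0$. It follows that
\begin{align*}
 \frac{M(a_n)}{a_n}&=1+N\int_0^\infty e^yF(x_n-y)\,dy\le3,\\
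 \frac{V(a_n)}{a_n^2}&=\int_0^\infty2e^{-2y}\bigl(NF(x_n+y)-1\bigr)\,dy\ge2y_0-1-o(1).
\end{align*}
As $y_0$ is arbitrary, $a_n^2=o(V(a_n))$. By \eqref{eq:L1}, $\E|S-U_{a_n}|=o(\sqrt{V(a_n)})$.

\emph{Step 2: the truncated sum is asymptotically normal.} Write $f=H^{[a_n]}$, $f_{ij}=f(X_i,X_j)$ and $\tau^2=\E f_{12}^2$. Since $\int\ell_t^2\le(9/20)^d$ and $v_{n,d}=e^{o(d)}$, we have $\tau^2\sim2^{-d}v_{n,d}$. So $\E U_{a_n}^2=N\tau^2\sim V(a_n)$.

Expand $\E U_{a_n}^4$ over multigraphs with four edges. A term vanishes if some vertex has degree one. The remaining graphs are a quadruple edge, two double edges (disjoint or adjacent), a triangle with one doubled edge, and a four-cycle. The inequality $2|xy|\le x^2+y^2$ gives $|\E f_{12}^2f_{13}f_{23}|\le\E f_{12}^2f_{13}^2$. A four-cycle contributes the sum of the fourth powers of the eigenvalues of $f$, which is at most $\|f\|_\op^2\tau^2$. Therefore
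\begin{equation}\label{eq:fourth}
 \frac{\E U_{a_n}^4}{(N\tau^2)^2}=3+O\Bigl(\frac1n+\frac{\E f_{12}^4}{n^2\tau^4}+\frac{\E f_{12}^2f_{13}^2}{n\tau^4}+\frac{\|f\|_\op^2}{\tau^2}\Bigr).
\end{equation}
We bound the last three ratios in turn.

First, $\E f_{12}^4\le4^4\,\E[K_{12}^4;K_{12}\le a_n]\le Ca_n^2\tau^2$. The first ratio is thus $O(a_n^2/V(a_n))=o(1)$.

Second, since $K^{[t]}$ and $\ell_t$ are nonnegative,
\[
 \int f(x,y)^2dy\le\int\bigl(K^{[t]}(x,y)-\ell_t(y)\bigr)^2dy\le\int K(x,y)^2dy+2^{-d}.
\]
Squaring, integrating in $x$ and using Lemma~\ref{lem:overlap} gives $\E f_{12}^2f_{13}^2\le4^{1-d}e^{d/39}$. The second ratio is at most $e^{d/39+o(d)}/n$, which tends to zero because $\kappa_1<39$.

Third, $0\le K^{[t]}\le K$ implies $\|f\|_\op\le\|K^{[t]}\|_\op\le\gamma^d$. The third ratio is at most $(2\gamma^2)^de^{o(d)}=o(1)$.

Now \eqref{eq:fourth}, de Jong's theorem and Step~1 prove the first assertion.

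\emph{Step 3: the variance factor.} If $\kappa<\kappa_1$, then $s_{n,d}\to\infty$, and $v_{n,d}\to1$ by \eqref{eq:quarter}. If $\kappa=\kappa_1$, then \eqref{eq:quantile} gives $-x_n=d\,e_1(d^{-1}\log n)+O(\log d)$. Since $e_1(\rho_1)=-1/4$ and $e_1'(\rho_1)=1$,
\[
 \frac{d-4x_n}{\sqrt d}=(1+o(1))\frac{4(\log n-\rho_1d)}{\sqrt d}+o(1)=(1+o(1))s_{n,d}+o(1).
\]
The central limit theorem for $\Gamma_d$ completes the proof.
\end{proof}

\subsection{Stable limits and the second threshold}

For $0<\theta<2$, let $Y_\theta$ be the totally right-skewed $\theta$-stable variable with
\begin{equation}\label{eq:levy}
 \log\E e^{izY_\theta}=\int_0^\infty\bigl(e^{izx}-1-izx\one\{x\le1\}\bigr)\,\theta x^{-\theta-1}dx .
\end{equation}
We write $Y'_\beta$ for a copy of $Y_\beta$ that is independent of $Y_\alpha$. The centering constants are
\[
 u_n=N\,\E[K_{12};K_{12}>a_n],\qquad u_n'=n\,\E[g_1;g_1>b_n].
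\]
The next proposition shows that the large pair terms describe $S$ when $\alpha>1$, but describe $A$ when $\alpha<1$. This change is the source of the second transition.

\begin{proposition}[Limits of the two sums]\label{prop:joint}
Let $P_n=S$ if $\alpha_n\ge1$, and $P_n=A$ if $\alpha_n<1$.
\begin{enumerate}
\item[(a)] If $\kappa_1<\kappa<80$, then $(P_n+u_n)/a_n\Rightarrow Y_\alpha$.
\item[(b)] If $0<\kappa<\infty$ and $\beta<2$, then $(B+u_n')/b_n\Rightarrow Y_\beta'$.
\item[(c)] If both hypotheses hold, the convergence is joint and the limits are independent.
\end{enumerate}
\end{proposition}

Part (b) concerns independent products and is known \cite{CM,Kab}. We include it because it comes out of the proof of (c).

\begin{proof}
Fix $\varepsilon\in(0,1)$, let $t=\varepsilon a_n$, and put $J'=\Sigma(g\one\{g>\varepsilon b_n\})$.

\emph{Step 1: reduction to the large terms.} Assume $\kappa_1<\kappa<80$, and let $\varphi(x)=\int(K(x,y)/a_n)^{\alpha_n}dy$. By \eqref{eq:quantile} and Lemma~\ref{lem:overlap},
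\begin{equation}\label{eq:delta}
 \delta_n:=n^3\int\varphi^2=O\Bigl(\frac{\log n}n\,e^{d\chi(\alpha_n)}\Bigr)\to0 .
\end{equation}
If $\alpha_n\ge1$, then $x\one\{x>\varepsilon\}\le\varepsilon^{1-\alpha_n}x^{\alpha_n}$ for $x\ge0$, so $r_t/a_n\le\varepsilon^{1-\alpha_n}\varphi$. If $\alpha_n<1$, then $x\one\{x\le\varepsilon\}\le\varepsilon^{1-\alpha_n}x^{\alpha_n}$, so $\ell_t/a_n\le\varepsilon^{1-\alpha_n}\varphi$. Thus $n\Sigma(r_t)/a_n$ in the first case, and $(n-1)\Sigma(\ell_t)/a_n$ in the second, has variance at most $\varepsilon^{2-2\alpha_n}\delta_n\to0$. The matching identity in \eqref{eq:dec}, with \eqref{eq:L2} and \eqref{eq:small}, now gives
\begin{equation}\label{eq:redP}
 \limsup\E\bigl[(P_n-J_t)^2\bigr]/a_n^2\le C\varepsilon^{2-\alpha}.
\end{equation}
Under the hypothesis of (b), independence and \eqref{eq:small} give
\begin{equation}\label{eq:redB}
 \limsup\E\bigl[(B-J')^2\bigr]/b_n^2\le C\varepsilon^{2-\beta}.
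\end{equation}

\emph{Step 2: the large terms are asymptotically independent.} Again assume $\kappa_1<\kappa<80$. Fix real $z,z'$. For subsets $I$ of $\{1,\dots,n\}$ with two elements or one element, define the events and variables
\[
 E_{\{i,j\}}=\{K_{ij}>\varepsilon a_n\},\quad \zeta_{\{i,j\}}=\frac{zK_{ij}}{a_n}\one_{E_{\{i,j\}}},\qquad
 E_{\{i\}}=\{g_i>\varepsilon b_n\},\quad \zeta_{\{i\}}=\frac{z'g_i}{b_n}\one_{E_{\{i\}}} .
\]
We claim that
\begin{equation}\label{eq:factor}
 \Bigl|\E\prod_Ie^{i\zeta_I}-\prod_I\E e^{i\zeta_I}\Bigr|
 \le4\sum_{I\ne I',\ I\cap I'\ne\emptyset}\bigl(\Prob(E_I\cap E_{I'})+\Prob(E_I)\Prob(E_{I'})\bigr).
\end{equation}
To see this, order the sets. Let $\Pi$ be the product of $e^{i\zeta_{I'}}$ over the sets preceding $I$, and let $\Pi_0$ be the product over those that are also disjoint from $I$. Since $\Pi_0$ is independent of $\zeta_I$,
\[
 \E[\Pi e^{i\zeta_I}]-\E\Pi\,\E e^{i\zeta_I}
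 =\E[(\Pi-\Pi_0)(e^{i\zeta_I}-1)]-\E[\Pi-\Pi_0]\,\E[e^{i\zeta_I}-1].
\]
Here $|e^{i\zeta_I}-1|\le2\cdot\one_{E_I}$ and $|\Pi-\Pi_0|\le2\sum\one_{E_{I'}}$, where the sum is over preceding sets that meet $I$. Telescoping over $I$ proves \eqref{eq:factor}.

By \eqref{eq:large}, $\Prob(E_I)=O(n^{-|I|})$, so the products of probabilities in \eqref{eq:factor} sum to $O(1/n)$. Let $\pi_n(x)=\int\one\{K(x,y)>\varepsilon a_n\}\,dy\le\varepsilon^{-\alpha_n}\varphi(x)$. The joint probabilities for two overlapping pairs sum to $O(n^3\int\pi_n^2)=O(\delta_n)$. By the Cauchy--Schwarz inequality, those for a pair and a singleton sum to at most
\[
 2n^2\,\E\bigl[\pi_n(X_1)\one_{E_{\{1\}}}\bigr]\le2\Bigl(n^3\int\pi_n^2\Bigr)^{1/2}\bigl(n\Prob(E_{\{1\}})\bigr)^{1/2}=O(\delta_n^{1/2}).
\]
So the right side of \eqref{eq:factor} tends to zero by \eqref{eq:delta}. For $z=0$ the left side is zero, whatever the value of $\kappa$.

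\emph{Step 3: identification of the limit.} By \eqref{eq:large},
\[
 \prod_I\E e^{i\zeta_I}\to\exp\Bigl(\int_\varepsilon^\infty(e^{izx}-1)\alpha x^{-\alpha-1}dx+\int_\varepsilon^\infty(e^{iz'x}-1)\beta x^{-\beta-1}dx\Bigr).
\]
Moreover,
\[
 \frac{J_t+u_n}{a_n}=\sum_{i<j}\frac{K_{ij}}{a_n}\one_{E_{\{i,j\}}}-N\,\E\Bigl[\frac{K_{12}}{a_n};\varepsilon a_n<K_{12}\le a_n\Bigr],
\]
and the subtracted term tends to $\int_\varepsilon^1\alpha x^{-\alpha}dx$. The analogous statement holds for $(J'+u_n')/b_n$. The limits of these two variables are therefore given by \eqref{eq:levy} with the integral restricted to $(\varepsilon,\infty)$. When $\kappa_1<\kappa<80$, the convergence is joint and the limits are independent. Letting $\varepsilon\downarrow0$ and using \eqref{eq:redP} and \eqref{eq:redB} proves all three parts.
\end{proof}

\begin{theorem}[Stable phases]\label{thm:stable}
Let $\kappa_1<\kappa<\infty$.
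\begin{enumerate}
\item[(a)] If $\kappa<\kappa_2$, then $\alpha\in(\alpha_*,2)$ and $(S+u_n)/a_n\Rightarrow Y_\alpha$.
\item[(b)] If $\kappa=\kappa_2$ and $a_n/(a_n+nb_n)\to p$, then
\[
 \frac{S+u_n-nu_n'}{a_n+nb_n}\Rightarrow pY_{\alpha_*}-(1-p)Y'_{\beta_*}.
\]
Every $p\in[0,1]$ occurs along some sequence $(n,d)$.
\item[(c)] If $\kappa>\kappa_2$, then $\beta\in(0,\beta_*)$ and $(S+u_n-nu_n')/(nb_n)\Rightarrow-Y_\beta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\rho>\rho_0$, then $P_n=S$ for large $n$, and Proposition~\ref{prop:joint}(a) applies. If $\rho_2<\rho\le\rho_0$, it suffices to show that $A-S=nB$ is $o_P(a_n)$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum\eta_i|^r\le2\sum\E|\eta_i|^r$ for independent centered $\eta_i$ and $1\le r\le2$. With $r=\beta_*$ it gives $\E|B|^{\beta_*}\le8ne^{d\Lambda_2(\beta_*)}$. Hence
\begin{align*}
 \limsup\frac1d\log\|nB\|_{L^{\beta_*}}
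 &\le\rho+\frac{\rho+\Lambda_2(\beta_*)}{\beta_*}
 =e_2(\rho_2)+\Bigl(1+\frac1{\beta_*}\Bigr)(\rho-\rho_2)\\
 &<e_1(\rho_2)+2(\rho-\rho_2)\le e_1(\rho).
\end{align*}
We used $\beta_*>1$, the equality $e_1(\rho_2)=e_2(\rho_2)$, and the bound $e_1'=2/\alpha\ge2$ on $(0,\rho_0]$. Now apply \eqref{eq:scales}.

(b) By Proposition~\ref{prop:crit}, $\kappa_2<80$, $\alpha_*<1$ and $\beta_*<2$. So Proposition~\ref{prop:joint}(c) applies with $P_n=A$, and \eqref{eq:S} gives the limit. To realize a given $p$, let $D_*=(e_1-e_2)'(\rho_2)>0$ and choose $n$ as a function of $d$ with
\[
 \log n=\rho_2d+\frac{1/\alpha_*-1/\beta_*}{2D_*}\log d+w+o(1).
\]
Then $\alpha_n-\alpha_*$ and $\beta_n-\beta_*$ are $O(d^{-1}\log d)$. A Taylor expansion in \eqref{eq:quantile} gives $\log(a_n/(nb_n))\to D_*w+C_0$, with $C_0$ independent of $w$. This yields every $p\in(0,1)$. The endpoints follow by letting $w\to\pm\infty$ slowly.

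(c) Here $\alpha<1$ and $A+u_n=\sum_{i<j}K_{ij}-N\E[K_{12};K_{12}\le a_n]$. The last term is $O(a_n)$ by \eqref{eq:small}. By subadditivity of $x\mapsto x^\alpha$ and \eqref{eq:e},
\[
 \E\Bigl(\sum_{i<j}K_{ij}\Bigr)^\alpha\le Ne^{d\Lambda_1(\alpha)}=e^{\alpha d(e_1(\rho)+o(1))}.
\]
Since $e_1(\rho)<e_2(\rho)$, \eqref{eq:scales} shows that $A+u_n=o_P(nb_n)$. The claim follows from \eqref{eq:S} and Proposition~\ref{prop:joint}(b).
\end{proof}

\subsection{Superlogarithmic dimension}

For $\kappa=\infty$ the relevant quantity is the following affine function of the statistic:
\[
 D=\tfrac12\bigl(1+nm-2^dW\bigr)=\sum_ig_i-\frac1n\sum_{i<j}K_{ij}.
\]

\begin{theorem}[Gumbel phase]\label{thm:gumbel}
If $\kappa=\infty$, then for every real $y$,
\[
 \Prob\bigl(D\le b_ne^{y/\beta_n}\bigr)\to\exp(-e^{-y}).
\]
No sequence of affine functions of $W$ has a nondegenerate limit law.
\end{theorem}

\begin{proof}
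Here $\beta_n\to0$. Put $t=b_ne^{y/\beta_n}$. Lemma~\ref{lem:tail} gives $n\Prob(g_1>t)\to e^{-y}$, so $\Prob(\max_ig_i\le t)\to\exp(-e^{-y})$. By Markov's inequality and the same lemma,
\[
 \Prob\Bigl(\max_ig_i\le t<\sum_ig_i\Bigr)\le\frac{n\E[g_1;g_1\le t]}t\le C\int_{-\infty}^ye^{(x-y)/\beta_n-x}dx\to0 .
\]
So the stated limit holds with $\sum_ig_i$ in place of $D$.

Strict Jensen's inequality gives $\Lambda_1'(0)<\Lambda_2'(0)$. Choose $\theta\in(0,1)$ with $\Lambda_1(\theta)/\theta<\Lambda_2'(0)$. We have $\E(\sum_{i<j}K_{ij})^\theta\le Ne^{d\Lambda_1(\theta)}$ and $N=e^{o(d)}$, while $d^{-1}\log g_1\to\Lambda_2'(0)$ in probability. Hence $\sum_{i<j}K_{ij}/g_1\to0$ and $D/\sum_ig_i\to1$ in probability. Multiplying $t$ by a constant changes $y$ by $O(\beta_n)=o(1)$, so the limit holds for $D$.

It follows that the quantiles $D_q$ of $D$, for $0<q<1$, are eventually positive and satisfy $D_{q'}/D_q\to\infty$ when $q<q'$. Suppose that affine functions of $D$ had a nondegenerate limit. After a change of sign along a subsequence, we may assume that they are increasing. Choose continuity points $q_1<q_2<q_3$ of the limiting quantile function, with different values at $q_1$ and $q_2$. Then $(D_{q_3}-D_{q_2})/(D_{q_2}-D_{q_1})$ would have a finite limit. But this ratio is at least $D_{q_3}/D_{q_2}-1$, which tends to infinity.
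\end{proof}

\section{Asymptotic null law}\label{sec:null}

We now drop all assumptions on $d$. Define
\[
 \Psi(s)=\sup_x\bigl|\Phi\bigl(x/\sqrt{\Phi(s)}\bigr)-\Phi(x)\bigr| .
\]
This function is continuous and strictly decreasing, with $\Psi(-\infty)=1/2$ and $\Psi(\infty)=0$.

\begin{theorem}[Null law in arbitrary dimension]\label{thm:main}
Under CSR, with $s_{n,d}$ and $v_{n,d}$ as in \eqref{eq:sv}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] We have
\[
 \sup_{d\ge1}\bigl|\dK(n\bar\omega_d^2,Q_d)-\Psi(s_{n,d})\bigr|\to0 .
\]
In particular, $\dK(n\bar\omega_d^2,Q_d)\to0$ if and only if $(\kappa_1\log n-d)/\sqrt{\log n}\to\infty$.
\item[(b)] If $\limsup d/\log n\le\kappa_1$, then
\[
 \dK\bigl(n\bar\omega_d^2,\ \mu_d+\sqrt{v_{n,d}}\,(Q_d-\mu_d)\bigr)\to0 .
\]
If $\limsup d/\log n>\kappa_1$, no sequence of increasing affine functions of $Q_d$ has this property.
\item[(c)] Up to location and positive scale, the nondegenerate limit laws of increasing affine functions of $n\bar\omega_d^2$ are exactly those in Table~\ref{tab:laws}.
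\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\caption{Null limit laws. Here $\kappa=\lim d/\log n$, $h_1(\alpha)=2/\kappa$ and $h_2(\beta)=1/\kappa$.}\label{tab:laws}
\medskip
\begin{tabular}{lll}
\toprule
Regime & Limit law & Parameter range\\
\midrule
$d$ fixed & $Q_d$ & $d\ge1$\\
$d\to\infty$, $\kappa\le\kappa_1$ & $\mathcal N(0,1)$ & \\
$\kappa_1<\kappa<\kappa_2$ & $Y_\alpha$ & $\alpha_*<\alpha<2$\\
$\kappa=\kappa_2$ & $pY_{\alpha_*}-(1-p)Y'_{\beta_*}$ & $0\le p\le1$\\
$\kappa_2<\kappa<\infty$ & $-Y_\beta'$ & $0<\beta<\beta_*$\\
$\kappa=\infty$ & none & \\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Every sequence $(n,d)$ has a subsequence of one of two kinds. Either $d$ is constant, or $d\to\infty$ and each of $d/\log n$, $s_{n,d}$ and $a_n/(a_n+nb_n)$ converges in the extended real line. It suffices to consider such subsequences.

(a) For constant $d$ we have $s_{n,d}\to\infty$. Also $\dK(W,Q_d)\to0$, by \eqref{eq:fixed} and the continuity of the law of $Q_d$. Suppose that $d\to\infty$ and $s_{n,d}\to s$. Then
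\begin{equation}\label{eq:profile}
 S/\sigma_n\Rightarrow\mathcal N(0,\Phi(s)).
\end{equation}
This follows from Theorem~\ref{thm:gauss} if $\kappa\le\kappa_1$. If $\kappa>\kappa_1$, then $s=-\infty$ and it follows from Proposition~\ref{prop:collapse}. By Lemma~\ref{lem:Q}, the same affine function of $Q_d$ converges to $\mathcal N(0,1)$.

If $s>-\infty$, both limits are continuous, so $\dK(W,Q_d)\to\Psi(s)$. If $s=-\infty$, the distribution function of $S/\sigma_n$ tends to $0$ at every $x<0$ and to $1$ at every $x>0$. By monotonicity, its uniform distance from $\Phi$ tends to $1/2$. This proves the first claim. The second follows because $s_{n,d}=(2\log2-1)(\kappa_1\log n-d)/\sqrt d$ tends to $+\infty$ exactly under the stated condition.

(b) For constant $d$ we have $a_n\to1$ and $v_{n,d}\to1$, so \eqref{eq:fixed} applies. For $d\to\infty$ and $\kappa\le\kappa_1$, combine Theorem~\ref{thm:gauss} with Lemma~\ref{lem:Q}. For $\kappa>\kappa_1$, a valid affine correction and Lemma~\ref{lem:Q} would make $W$ asymptotically normal after affine normalization. When $\kappa<\infty$, this contradicts Theorem~\ref{thm:stable}, by the convergence of types theorem. When $\kappa=\infty$, it contradicts Theorem~\ref{thm:gumbel}.

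(c) Each listed law occurs, by \eqref{eq:fixed} and Theorems~\ref{thm:gauss} and~\ref{thm:stable}. These results and Theorem~\ref{thm:gumbel} cover every subsequence of the two kinds above. The convergence of types theorem therefore excludes all other limits.
\end{proof}

\begin{corollary}[Size of the asymptotic test]\label{cor:size}
Fix a level $q\in(0,1/2)$, and let $c_d(q)$ be the $(1-q)$-quantile of $Q_d$. Then, uniformly in $d\ge1$,
\[
 \Prob\bigl(n\bar\omega_d^2>c_d(q)\bigr)=1-\Phi\Bigl(\frac{\Phi^{-1}(1-q)}{\sqrt{\Phi(s_{n,d})}}\Bigr)+o(1).
\]
\end{corollary}

\begin{proof}
Use the same subsequences. For constant $d$, apply \eqref{eq:fixed}. For $d\to\infty$, Lemma~\ref{lem:Q} gives $2^{d-1}n(c_d(q)-\mu_d)/\sigma_n\to\Phi^{-1}(1-q)>0$, and \eqref{eq:profile} applies.
\end{proof}

\begin{remark}
The first two moments do not reveal either transition. The decomposition $S=\sum_{i<j}H_{ij}-B$ is orthogonal, so
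\[
 \frac{\Var W}{\Var Q_d}=1-\frac1n+\frac{2\Var g_1}{n\,\E H_{12}^2}=1+O(1/n)
\]
uniformly in $d$, and the means agree exactly. Above the first threshold, almost all of this variance comes from pairs so close that a typical sample contains none.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of established results}

Theorem~\ref{thm:main} extends \eqref{eq:fixed} to its largest possible range and identifies the null law outside that range. Critical values from $Q_d$ become conservative in the window around $\kappa_1\log n$, and the size of the test tends to zero beyond it. As $d/\log n$ increases further, the stable index falls from $2$ to $\alpha_*$, jumps up to $\beta_*$ with reversed skewness, and then falls to $0$.

\subsection{Relationship to the literature}\label{sec:lit}

The quantity $\bar\omega_d^2$ is the average squared discrepancy of Cl\'ement, Kirk, Owen and Rusch \cite{CKOR}, who showed that it is a constant multiple of a squared symmetric discrepancy of Hickernell \cite{Hic}. Fixed-dimensional limit laws for such discrepancies were studied by Choirat and Seri \cite{CS}. For the single-corner statistic in fixed dimension, Cotterill and Cs\"org\H o \cite{CC} obtained the rate $O(1/n)$. Van Hameren, Kleiss and Hoogland \cite{HKH} found Gaussian limits for quadratic discrepancies by letting first $n$ and then $d$ tend to infinity. Lemma~\ref{lem:Q} is the version of their observation for the present kernel.

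Joint limits in $n$ and $d$ are covered in part by general results on degenerate $U$-statistics. The bound of Huang, Liu, Duncan and Gandy \cite[Theorem~2]{HLDG}, applied to $H$, tends to zero when
\[
 \E|H_{12}|^\nu=o\bigl(n^{\nu/2-1}(\E H_{12}^2)^{\nu/2}\bigr)\qquad\text{for some }\nu\in(2,3].
\]
Since $\E|H_{12}|^\nu\sim e^{d\Lambda_1(\nu)}$ and $\Lambda_1$ is convex, this forces $\kappa\le\kappa_1/2\approx5.18$. De Jong's fourth-moment condition \cite{dJ} for the untruncated kernel requires $(4/3)^d=o(n^2)$, and hence $\kappa\le2/\log(4/3)\approx6.95$. Cai and Hu \cite{CH} give Gaussian-chaos approximations for maxima of degenerate $U$-statistics under moment growth assumptions. The transitions in \cite{HLDG,CH} are between Gaussian and quadratic Gaussian laws, whereas ours mark the failure of both.

For sums of independent random exponentials and products, the stable phase and the critical Gaussian law with reduced variance are due to Bovier, Kurkova and L\"owe \cite{BKL}, Ben Arous, Bogachev and Molchanov \cite{BBM}, and Cranston and Molchanov \cite{CM}; see also Kabluchko \cite{Kab}. Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM} recently found Gaussian-to-stable transitions in logarithmic dimension for a different problem, the counting of non-Pareto points. Inequality \eqref{eq:factor} is a characteristic-function form of the Chen--Stein bound \cite{AGG}, and Poisson approximation was used to obtain stable limits of $U$-statistics in \cite{DDMS}. The comparison of a sum with its maximum in Theorem~\ref{thm:gumbel} follows an idea of Darling \cite{Dar}. To our knowledge, the two thresholds and the classification in Theorem~\ref{thm:main} are new.

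\subsection{Limitations and future work}

\begin{enumerate}
\item \textbf{Rates.} We give no rate for the uniform error in Theorem~\ref{thm:main}(a). Convergence near the thresholds may be slow, so simulation remains the appropriate calibration at moderate $n$.
\item \textbf{Other discrepancies.} The proofs use the constant diagonal of $K$ and Lemma~\ref{lem:overlap}. The single-corner kernel has a nonconstant diagonal and needs a separate analysis.
\item \textbf{Alternatives and dependence.} All results concern iid uniform observations. Power and mixing observations in growing dimension are not treated.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The weighted chi-square law describes the origin-invariant CvM statistic exactly when $d$ lies below $\kappa_1\log n$ by much more than $\sqrt{\log n}$. As the dimension increases, it gives way to a Gaussian law with reduced variance, then to a right-skewed stable law, then to a left-skewed stable law, and finally to a Gumbel law on the logarithmic scale. Apart from the combinations of the two stable laws at $\kappa_2$, there are no further limit laws under affine normalization.

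\appendix

\section{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$W$, $Q_d$, $\mu_d$ & the statistic $n\bar\omega_d^2$, its fixed-$d$ limit, and their mean\\
$K$, $g$, $H$ & pair kernel, its marginal integral, and the centered kernel\\
$S=A-nB$ & centered and rescaled statistic, with pair sum $A$ and point sum $B$\\
$N$, $\sigma_n^2$ & $\binom n2$ and $N2^{-d}$\\
$\kappa$, $\rho$ & limits of $d/\log n$ and $(\log n)/d$\\
$a_n$, $b_n$ & upper $1/N$-quantile of $K_{12}$ and upper $1/n$-quantile of $g_1$\\
$e_1$, $e_2$ & exponential rates of $a_n$ and $nb_n$\\
$\alpha$, $\beta$ & tail indices of the pair terms and the point terms\\
$s_{n,d}$, $v_{n,d}$ & position in the critical window and retained variance fraction\\
\bottomrule
\end{tabular}
\end{center}

\section{Tails of the random products}\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
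Since $\kappa>0$, the parameter $\theta$ stays in a compact interval $[0,\Theta]$. On this interval $\Lambda''\asymp1$, so $h(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)\asymp\theta^2$. Thus $L^2\asymp d\,h(\theta)=\log N'$.

Tilt the law of $R$ by the factor $R^\theta e^{-d\Lambda(\theta)}$. Then $\log R$ is still a sum of $d$ iid variables. Their variance is bounded below and their third absolute moment is bounded above, uniformly in $\theta\in[0,\Theta]$. In the first case their density is $(2+\theta)e^{(2+\theta)x}$ on $x<0$. In the second it is supported on $[\log\frac12,\log\frac34]$ and is bounded by $C(\log\frac34-x)^{-1/2}$.

In both cases the densities are bounded in $L^{3/2}$. By the Hausdorff--Young inequality, their characteristic functions $\phi_\theta$ are bounded in $L^3$. The densities also depend continuously on $\theta$ in $L^1$, so compactness gives $\sup_\theta\sup_{|z|\ge\delta}|\phi_\theta(z)|<1$ for every $\delta>0$. In the Fourier inversion formula for the density of the standardized sum, the range $|z|\ge\delta$ therefore contributes an exponentially small amount. For small $\delta$, Taylor expansion and dominated convergence apply to the range $|z|<\delta$. This proves the local limit theorem for densities, uniformly in $\theta$.

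Under the tilted law, $Y=\theta(\log R-d\Lambda'(\theta))$ has mean $0$ and variance $L^2/(2\pi)$. Its tilted density $f_n$ thus satisfies
\[
 \sup_y\bigl|Lf_n(y)-e^{-\pi y^2/L^2}\bigr|\to0 .
\]
Undoing the tilt and using $d\,h(\theta)=\log N'$, we obtain $N'\Prob(Y\in dy)=e^{-y}f_n(y)\,dy$. By dominated convergence, for each real $x$,
\[
 N'\,\Prob(Y>x-\log L)=\int_x^\infty e^{-y}Lf_n(y-\log L)\,dy\to e^{-x}.
\]
The number $y_n=\theta(\log c_n-d\Lambda'(\theta))$ satisfies $N'\Prob(Y>y_n)=1$, so $y_n=-\log L+o(1)$. The density statement follows with $\psi_n(y)=e^{-y_n}f_n(y+y_n)$. Finally, $N'\E(R/c_n)^\theta=\int\psi_n=e^{-y_n}\sim L$.
\end{proof}

\section{The overlap bound and the second critical constant}\label{app:const}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $k_\theta(u)=\int_0^1(1-|u-y|)^\theta dy$. The identity holds with the continuous function $\chi(\theta)=\log\bigl(\int k_\theta^2/(\int k_\theta)^2\bigr)$, and $\int k_\theta=2/(2+\theta)$.

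The function $k_\theta$ is symmetric about $1/2$, and $k_\theta'(u)=(1-u)^\theta-u^\theta$. For $u<1/2$, the ratio $k_\theta'(u)/(1-2u)$ is the average of $\theta x^{\theta-1}$ over $[u,1-u]$. If $\theta\le1$, the integrand is convex, so this average is at most the average over $[0,1]$, which is $1$. If $1\le\theta\le2$, the integrand is concave, so the average is at most $\theta2^{1-\theta}\le2/(e\log2)<1.07$.

Hence $k_\theta$ is a Lipschitz function of $u(1-u)$, with constant $c_\theta=1$ in the first case and $c_\theta=1.07$ in the second. For uniform $u$, the variance of $u(1-u)$ is $1/180$. Using $\log(1+x)\le x$, we get
\[
 \chi(\theta)\le c_\theta^2(2+\theta)^2/720 .
\]
This is at most $1/80$ for $\theta\le1$, and less than $1/39$ for $\theta\le2$. For the last assertion, note that $\alpha(\rho)\le1$ when $\rho\le\rho_0$, and that $\rho_0>1/39$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
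\emph{Monotonicity.} The number $\Lambda_2''(\theta)$ is the variance of a variable confined to an interval of length $\log(3/2)$. So for $\theta\le1$,
\[
 \Lambda_2''(\theta)\le\tfrac14\log^2(3/2)<\tfrac1{18}\le\tfrac12\Lambda_1''(\theta).
\]
Thus $h_2<h_1/2$ on $(0,1]$. For $0<\rho\le\rho_0$ we get $\alpha\le1$ and $\alpha<\beta$. Therefore $(e_1-e_2)'=2/\alpha-1-1/\beta>0$.

\emph{Two values of $h_2$.} By convexity, $h_2(1)\le\Lambda_2(2)-2\Lambda_2(1)=\log(81/80)<1/80$. Next write $\frac12+u-u^2=\frac34(1-T)$ with $T=(2u-1)^2/3\le1/3$. For uniform $u$ we have $\E T^k=3^{-k}/(2k+1)$ and $\E(1-T)^2=4/5$. Hence
\[
 h_2(2)=\log\tfrac54+\tfrac52\,\E\bigl[(1-T)^2\log(1-T)\bigr].
\]
In the expansion
\[
 (1-T)^2\log(1-T)=-T+\tfrac32T^2-\sum_{k\ge3}\frac{2T^k}{k(k-1)(k-2)},
\]
the series lies between $T^3/3$ and $T^3/3+T^4/6\le7T^3/18$. The expectation therefore lies between $-\frac7{90}-\frac1{486}$ and $-\frac7{90}-\frac1{567}$. This gives $0.0235<h_2(2)<0.0243$.

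\emph{The change of sign.} Put
\[
 \rho_-=\tfrac12h_1(2/3)=0.01884\ldots,\qquad \rho_+=\tfrac12h_1(3/4)=0.02286\ldots,
\]
so that $h_2(1)<\rho_-<\rho_+<h_2(2)$. Taking $\theta=2$ in \eqref{eq:e} gives
\[
 e_2(\rho_+)\le\tfrac32\rho_++\tfrac12\log\tfrac9{20}<-0.3649<-\tfrac4{11}=e_1(\rho_+).
\]
On $[\rho_-,h_2(2)]$ we have $\beta>1$, and so $e_2'<2$. Since $e_2(h_2(2))=\frac32h_2(2)+\frac12\log\frac9{20}$,
\[
 e_2(\rho_-)\ge\tfrac12\log\tfrac9{20}+2\rho_--\tfrac12h_2(2)>-0.374>-\tfrac38=e_1(\rho_-).
\]
So the zero $\rho_2$ exists and lies in $(\rho_-,\rho_+)$. This implies the three stated bounds.
\end{proof}

\end{document}
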